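# Locally Private PAC Learning Implies Locally Private Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification under local differential privacy (LDP) when an adaptive adversary chooses the examples. Let $\kappa$ be the number of users needed to PAC learn a class $\mathcal C$ to constant error under LDP, multiplied by the square of the privacy parameter. We give a black-box reduction that makes $O(\sqrt{\kappa T\ln|\mathcal C|}/\varepsilon)$ mistakes in $T$ rounds and collects one bit from each user. Every class with at least three concepts forces $\Omega(\min\{T,\sqrt{(\kappa+\ln|\mathcal C|)T}/\varepsilon\})$ mistakes. Some classes attain the lower bound, and others attain the upper bound up to logarithms. Hence, for classes of polynomial description length, LDP online learning is information-theoretically equivalent to statistical query learning. For halfspaces in $\mathbb R^d$ with margin $\gamma$, we also give an algorithm with $O(d^2)$ operations per round and $O(d^{3/2}\sqrt{T\ln(3/\gamma)}/\varepsilon)$ mistakes. Its dependence on the margin is optimal, and is exponentially better than that of noisy gradient descent.

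## 1 Introduction

The mistake-bound model [19] is the basic model of prediction without distributional assumptions. Examples arrive one at a time, and the learner guesses each label before seeing it. In applications such as spam filtering and diagnosis, each example belongs to a person, so the learner should protect it.

When the server is trusted, the relation between private PAC learning and online learning is well understood. Under approximate differential privacy, a class is PAC learnable exactly when it has finite Littlestone dimension [1, 2]. Such classes can also be learned privately online [12].

Under LDP, users randomize their data before the server sees it. The theory of this model mainly concerns i.i.d. examples, where LDP learning is polynomially equivalent to learning from statistical queries (SQ) [16]. That equivalence does not directly help online. An SQ learner asks a chain of questions about one distribution, but an adversary can change the distribution after every answer. Classical online learners are also unavailable, because they must see the examples on which they err.

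Zheng, Cai, Huang, Li and Wang [22] showed how to handle adversarial data in LDP bandit problems. In their reduction, the user perturbs one bounded scalar. The server treats it as feedback from a virtual loss and may then rescale it by an arbitrarily ill-conditioned matrix. They also observed that decisions made on the user's side need no privatization. Applied directly to classification, their methods give $\tilde O(\sqrt{|\mathcal C|T}/\varepsilon)$ mistakes with concepts as arms, and $\tilde O(\sqrt{dT}/(\gamma\varepsilon))$ for halfspaces. Both bounds are exponential in $d$ for halfspaces over $\{0,1\}^d$, a class that has a polynomial LDP PAC learner [5].

This leads to the following question: *does a polynomial LDP learner for i.i.d. examples always yield one for adversarial examples?*

| Class | Our upper bound | Our lower bound | Direct use of [22] |
|---|---|---|---|
| Any class of size $S\ge3$ | $\sqrt{\kappa\ln S}$ | $\sqrt{\kappa+\ln S}$ | $\tilde O(\sqrt S)$ |
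| Parity trees with $\kappa,\ln S=\tilde O(N)$ | $\tilde O(N)$ | $N$ | exponential in $N$ |
| Halfspaces with margin $\gamma\le1/4$ | $d^{3/2}\sqrt{\ln(1/\gamma)}$ | $\sqrt{\ln(1/\gamma)}$ | $\tilde O(\sqrt d/\gamma)$ |

*Table 1: The coefficient of $\sqrt T/\varepsilon$ in the mistake bound for large $T$, up to constants.*

**Our Contributions:** We answer the question affirmatively for classes of polynomial description length, and show that this condition is necessary.

**(1)** Any LDP PAC learner with constant error yields a one-bit online learner with $O(\sqrt{\kappa T\ln|\mathcal C|}/\varepsilon)$ mistakes. The PAC learner may be improper and may question each user many times. The reduction is not computationally efficient.

**(2)** Both $\kappa$ and $\ln|\mathcal C|$ are necessary for every class with at least three concepts. Their product is necessary for some classes, so the quadratic gap between our bounds cannot be closed in these parameters.

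**(3)** For halfspaces we give an efficient algorithm that tolerates exponentially small margins.

**Comparison with Prior Work:** The closest work is by Chen and Rakhlin [4]. They bound private regret, with adversarial contexts allowed, through a decision-estimation coefficient, and they relate such coefficients to private PAC and SQ complexity. Algorithm 1 is an instance of the exploration-by-optimization scheme [11, 17] that they use, and we claim no novelty for the scheme. Our main step is Lemma 1. It shows that a learner for *one constant accuracy* supplies informative queries at *every* error level, with the quadratic scaling needed for a $\sqrt T$ bound. The reweighting in its proof is adapted from boosting [21]. Lemma 3 plays the role of the cut-and-paste inequalities in [3, 7].

Feldman [10] characterizes distribution-free SQ learning from a fixed distribution. Gonen, Hazan and Moran [13] turn pure private PAC learners into online learners that are not required to be private. Li, Wang and Ye [18] exhibit a class on which adaptive adversaries defeat pure central privacy, which resembles our $\ln|\mathcal C|$ lower bound.

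For halfspaces with exponentially small margin, the LDP learner in [5] simulates the rescaled perceptron of Dunagan and Vempala [8] on a fixed distribution. We borrow the idea of rescaling from that work and from [14], and the hemisphere query from [6]. To our knowledge, no earlier LDP mistake bound for adversarial sequences is polynomial in $d$ and $\ln(1/\gamma)$.

## 2 Preliminaries

**Notations:** Except in Section 4, $\mathcal X$ is finite and $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ has at least two elements. Examples lie in $\mathcal E=\mathcal X\times\{\pm1\}$. We write $D[g]$ for the mean of $g$ under a distribution $D$ on $\mathcal E$. The distribution is *realizable* if one concept agrees with its whole support.

A hypothesis $h:\mathcal X\to[-1,1]$ predicts $+1$ with probability $(1+h(x))/2$. Its error is $\mathrm{err}_D(h)=D[(1-yh(x))/2]$. Total variation distance is denoted by $\mathrm{TV}$. All privacy parameters lie in $(0,1]$, so $e^\varepsilon-1\le2\varepsilon$.

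**Definition 1 (LDP).** A randomizer $R$ on $\mathcal E$ is $\varepsilon$-LDP if $\Pr[R(e)\in U]\le e^\varepsilon\Pr[R(e')\in U]$ for all examples $e,e'$ and events $U$.

Our algorithms use only randomized response. Let $\sigma=(e^\varepsilon+1)/(e^\varepsilon-1)\le3/\varepsilon$. For $q\in[-1,1]$, let $\mathrm{RR}(q)$ be a random sign $\xi$ with mean $q/\sigma$. Thus $\sigma\xi$ equals $q$ plus zero-mean noise.

**Definition 2 (LDP online learning).** In each round $t=1,\dots,T$:

1. The server publishes a hypothesis $h_t$.
2. The adversary sees everything so far and picks $e_t=(x_t,y_t)$. Some concept must agree with all of $e_1,\dots,e_t$.
3. User $t$ predicts locally with $h_t$ and then learns $y_t$.
4. Using fresh coins, the server chooses an $\varepsilon$-LDP randomizer $R_t$ and receives $R_t(e_t)$.

Let $M_T(\mathcal C,\varepsilon)$ be the minimax expected number of mistakes.

The adversary need not commit to a target concept in advance.

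For PAC learning we allow *fully interactive* protocols. Each of $n$ users holds one example and private coins, and may speak any number of times. The transcript includes the server's coins and its output. The protocol is $\varepsilon$-LDP if changing one example changes the probability of every transcript event by a factor of at most $e^\varepsilon$.

**Definition 3 (PAC complexity).** Let $n_\varepsilon(\mathcal C)$ be the least $n$ for which some $\varepsilon$-LDP protocol, given $n$ i.i.d. examples from any realizable $D$, outputs $h$ with $\mathbb E\,\mathrm{err}_D(h)\le1/4$. Define
$$\kappa=\kappa(\mathcal C)=\inf_{0<\varepsilon\le1}\varepsilon^2n_\varepsilon(\mathcal C).$$

## 3 Online Learning of General Classes with LDP Guarantee

### 3.1 Private Online Learning with One-Bit Feedback

As in [22], each user perturbs a single bounded scalar $q(e_t)$. In a bandit problem that scalar is the loss. Here the server must design it, and the next lemma shows that a good choice exists whenever prediction is hard.

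Let $\nu$ be a distribution on pairs $(f,x)\in\mathcal C\times\mathcal X$, and put $y=f(x)$. Write $\nu(x,y)$ for the law of the example. The *Bayes error* of $\nu$ is $\alpha(\nu)=\sum_x\min_y\nu(x,y)$.

**Lemma 1 (Informative query).** *We have $\kappa>0$, and for every $\nu$ there is $q:\mathcal E\to[-1,1]$ with*
$$\mathrm{Var}_{f\sim\nu}\big(\mathbb E_\nu[q(x,y)\mid f]\big)\ge\frac{\alpha(\nu)^2}{2^{11}\kappa}.$$

This lemma is the only place where the PAC learner is used. We never run that learner on the stream, so the stream need not be stationary.

The server keeps a positive distribution $p$ on $\mathcal C$. A *move* is a tuple $(h,q,p_+,p_-)$ consisting of a Boolean hypothesis, a query $q:\mathcal E\to[-1,1]$, and two positive distributions on $\mathcal C$. Given $p$ and a step size $\eta>0$, the cost of the move at $(f,x)$ is
$$F(f,x)=\eta\,\mathbf 1\{h(x)\ne f(x)\}+\mathbb E_{\xi\sim\mathrm{RR}(q(x,f(x)))}\sqrt{\frac{p(f)}{p_\xi(f)}}-1.$$

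**Lemma 2.** *For every positive $p$, some finitely supported distribution over moves has expected cost at most $\beta:=6000\kappa\sigma^2\eta^2$ at every $(f,x)$.*

> **Algorithm 1: One-Bit Online Learning with LDP**
>
> **Input:** $\mathcal C,\kappa,T,\varepsilon$.
>
> **Initialize:** $p_1$ is uniform and $\eta=\sqrt{\ln|\mathcal C|/(4000\kappa\sigma^2T)}$.
>
> **For** $t=1,\dots,T$:
> 1. The server finds the distribution $\pi_t$ of Lemma 2 for $p_t$ and publishes $h_t=\mathbb E_{\pi_t}h$.
> 2. User $t$ arrives and predicts with $h_t$.
> 3. The server draws $(h,q,p_+,p_-)\sim\pi_t$ and sends $q$.
> 4. The user returns $\xi_t\sim\mathrm{RR}(q(e_t))$, and the server sets $p_{t+1}=p_{\xi_t}$.

Every function of a sign is affine. The last step is therefore exponential weighting with a virtual loss that is affine in the noisy scalar. Its coefficients may be very large, but they are applied after privatization and need no extra noise.

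**Theorem 1.** *Every message in Algorithm 1 is $\varepsilon$-LDP.*

**Theorem 2.** *Against every adversary, the expected number of mistakes of Algorithm 1 is at most*
$$190\,\sigma\sqrt{\kappa T\ln|\mathcal C|}=O\big(\sqrt{\kappa T\ln|\mathcal C|}/\varepsilon\big).$$

**Corollary 3.** *(a) Suppose $Q$ statistical queries of tolerance $\tau$ learn $\mathcal C$ to error $1/8$ under every realizable distribution. Then*
$$M_T(\mathcal C,\varepsilon)=O\Big(\frac{\sqrt{Q\ln(2Q)\,T\ln|\mathcal C|}}{\tau\varepsilon}\Big).$$
*(b) The class can be PAC learned to expected error $\alpha$ from $O(\kappa\ln|\mathcal C|/(\alpha\varepsilon)^2)$ users, each sending one $\varepsilon$-LDP bit.*

Conversely, an online learner gives a sequential LDP PAC learner, which can be simulated by statistical queries [16]. So polynomial LDP online learnability and polynomial SQ learnability coincide when $\ln|\mathcal C|$ is polynomial. Part (b) also shows that full interactivity saves at most a factor $O(\ln|\mathcal C|)$ in PAC learning at constant error. For other tasks it can save an exponential factor [15].

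### 3.2 Lower Bounds

The first lower bound holds class by class.

**Theorem 4.** *If $|\mathcal C|\ge3$, then*
$$M_T(\mathcal C,\varepsilon)=\Omega\Big(\min\Big\{T,\ \frac{\sqrt{(\kappa+\ln|\mathcal C|)\,T}}{\varepsilon}\Big\}\Big),$$
*with an absolute implied constant.*

Thus every such finite class has rate $\sqrt T/\varepsilon$ for large $T$. By passing to finite subclasses, every infinite class forces $\Omega(T)$ mistakes. Thresholds attain the bound of Theorem 4, as we show in Section 4. The following classes attain the bound of Theorem 2.

**Theorem 5.** *Let $N=2^k\ge2$, $L\ge1$ and $Q=N+L(k+1)$. There is a class with $\ln|\mathcal C|=L\ln N$ and $\kappa=O(Q\ln Q)$ such that*
$$M_T(\mathcal C,\varepsilon)=\Omega\big(\min\{T,\sqrt{NLT}/\varepsilon\}\big).$$
*This holds even for sequences fixed in advance.*

For $L\le N$, this matches Theorem 2 within a factor $O(\ln^{3/2}N)$. For $L=N$ and $\varepsilon=1$, the class is learned from $\tilde O(N)$ i.i.d. users, yet an adversary can keep the mistake rate constant for $\Omega(N^2)$ rounds.

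## 4 Efficient Halfspace Learning with LDP Guarantee

We now take $x_t\in\mathbb R^d\setminus\{0\}$ with $d\ge2$. The adversary must ensure that some unit vector $\theta^*$ satisfies $y_t\langle\theta^*,x_t\rangle\ge\gamma\|x_t\|$ for all $t$, where $\gamma\in(0,1]$. This vector may depend on the whole sequence.

A small margin calls for a change of coordinates, whose condition number may be exponential. Noise added in the original coordinates would overwhelm the small directions. Zheng et al. [22] meet the same obstacle with ellipsoidal gradient estimators, and we use their remedy. The user privatizes a bounded scalar, and the server applies the ill-conditioned matrix afterwards. In our algorithm, the same bit updates both the classifier and the coordinates.

Let $\mu$ be the uniform probability measure on the unit sphere, and let $m_d=\mathbb E_{a\sim\mu}|a_1|$. Let $\Pi$ denote projection onto the unit ball, and set $\mathrm{sign}(0)=1$. The absolute constant $\rho_0\le1/2$ is fixed in Lemma 5.

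> **Algorithm 2: Rescaled Perceptron with LDP**
>
> **Input:** $d,\gamma,T,\varepsilon$.
>
> **Initialize:** $B_1=I$, $w_1=0$, and $\rho=\min\{\rho_0,\sqrt{d\ln(3/\gamma)/T}\}$.
>
> **For** $t=1,\dots,T$:
>
> **User $t$:**
> 1. Predict $\mathrm{sign}\langle w_t,B_t^{-\top}x_t\rangle$. Let $\ell_t\in\{0,1\}$ indicate a mistake.
> 2. Compute $u_t=y_tB_t^{-\top}x_t/\|B_t^{-\top}x_t\|$.
> 3. Receive fresh independent $a_t,b_t\sim\mu$ from the server.
> 4. Return $\xi_t\sim\mathrm{RR}\big(\ell_t\,\mathrm{sign}\langle a_t,u_t\rangle\,\mathbf 1\{\langle b_t,u_t\rangle>0\}\big)$.
>
> **Server:**
>
> 5. Set $B_{t+1}=(I+\rho\xi_ta_tb_t^\top)B_t$ and $w_{t+1}=\Pi(w_t+2\rho m_d\xi_ta_t)$.

The matrix update has rank one. The server can therefore maintain $B_t^{-1}$ with $O(d^2)$ arithmetic operations per round.

**Theorem 6.** *Every message in Algorithm 2 is $\varepsilon$-LDP.*

**Theorem 7.** *Against every adversary, the expected number of mistakes of Algorithm 2 is*
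$$O\big(d^{3/2}\sqrt{T\ln(3/\gamma)}/\varepsilon\big).$$

The proof compares two effects. Each mistake raises $\ln\det B_t$ in expectation, up to a small noise term. Meanwhile, the perceptron step limits the growth of $\|B_t\theta\|$ for every consistent $\theta$. The consistent vectors fill a spherical cap, so the determinant cannot grow much.

**Corollary 8.** *(a) Halfspaces over $\{0,1\}^d$ can be learned online with $O(d^2\sqrt{T\ln d}/\varepsilon)$ expected mistakes.*

*(b) Halfspaces with margin $\gamma$ can be PAC learned to expected error $\alpha$ from $O(d^3\ln(3/\gamma)/(\alpha\varepsilon)^2)$ users.*

*(c) Thresholds on $N\ge2$ ordered points have $M_T=\Theta(\min\{T,\sqrt{T\ln N}/\varepsilon\})$.*

The embedding used for part (c) shows that, for fixed $d$ and $\gamma\le1/4$, Theorem 7 is optimal in $T$, $\varepsilon$ and $\gamma$ whenever its bound is below $T$.

## 5 Conclusions

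Two quantities determine LDP online learnability up to a quadratic gap: the PAC complexity at constant error and the description length of the class. Both ends of this gap occur. For halfspaces, privatizing one scalar in adaptively chosen coordinates gives an efficient learner with optimal dependence on the margin.

We leave two questions open. One is the optimal power of $d$ in Theorem 7. The other is whether $\ln|\mathcal C|$ can be replaced by a polynomial in $\kappa$ when the sequence is fixed in advance.

**Broader Impact.** This work is theoretical. Its guarantees cover the messages that users send. A deployment must also keep the predictions on the users' devices.

## Appendix

### A Two Facts about LDP Protocols

Fix a fully interactive $\varepsilon$-LDP protocol with $n$ users. Let $P_D$ be the law of its transcript when the examples are i.i.d. from $D$.

**Lemma 3 (Transcripts).** *Fix any distribution $D_0$ on $\mathcal E$. There are functions $g_{i,z}:\mathcal E\to[-2\varepsilon,2\varepsilon]$, indexed by users and transcripts, with $D_0[g_{i,z}]=0$, such that every $D$ satisfies*
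$$\mathrm{TV}(P_D,P_{D_0})^2\le4\sum_{i=1}^n\mathbb E_{z\sim P_{D_0}}\big(D[g_{i,z}]\big)^2.$$

*Proof.* Each message depends only on the earlier transcript and on the speaker's example and coins. Hence, given the examples, the transcript has a density of the form $\prod_i\phi_i(z,e_i)$ with respect to a measure that does not depend on them. Privacy gives $\phi_i(z,e)\le e^\varepsilon\phi_i(z,e')$ for almost every transcript that can occur. Define
$$g_{i,z}=\frac{\phi_i(z,\cdot)}{D_0[\phi_i(z,\cdot)]}-1\in[e^{-\varepsilon}-1,\ e^\varepsilon-1],\qquad\delta_i(z)=D[g_{i,z}].$$

Suppose the users in a set $S$ draw from $D$ and the others draw from $D_0$. The transcript then has density $\prod_{i\in S}(1+\delta_i)$ with respect to $P_{D_0}$. This density integrates to one. Taking $|S|=1$ and $|S|=2$ shows that, under $P_{D_0}$,
$$\mathbb E\delta_i=0,\qquad\mathbb E\delta_i\delta_j=0\quad(i\ne j).$$

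Put $V=\sum_i\mathbb E\delta_i^2$ and $\Lambda=\prod_i(1+\delta_i)$. Each $\delta_i$ is at least $-2/3$, and $\ln(1+\delta)\ge\delta-\delta^2$ on that range. Therefore
$$\mathrm{TV}=\mathbb E(1-\Lambda)_+\le\mathbb E(-\ln\Lambda)_+\le\mathbb E\Big|\sum_i\delta_i\Big|+V\le\sqrt V+V.$$
Since also $\mathrm{TV}\le1$, we obtain $\mathrm{TV}\le2\sqrt V$. ∎

**Lemma 4 (Dilution).** *Let $R$ be $\varepsilon$-LDP, fix an example $e_0$, and let $0<\lambda\le1/2$. The randomizer that outputs $R(e)$ with probability $\lambda$ and $R(e_0)$ otherwise is $2\lambda\varepsilon$-LDP.*

*Proof.* Fix an output, and let $r$ be its smallest density under $R$ over all inputs. All its densities lie in $[r,e^\varepsilon r]$. After mixing, any two densities are at least $r$ and differ by at most $\lambda(e^\varepsilon-1)r$. Their ratio is at most $1+2\lambda\varepsilon\le e^{2\lambda\varepsilon}$. ∎

### B Omitted Proofs in Section 3

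**Proof of Lemma 1.** We may assume $\alpha=\alpha(\nu)>0$. Fix an $\varepsilon_0$-LDP PAC learner with $n$ users as in Definition 3.

*Balancing the labels.* Define
$$\omega(x,y)=\frac{\min_{y'}\nu(x,y')}{\nu(x,y)}\in[0,1],$$
with $\omega=0$ where the denominator vanishes. Then $\mathbb E_\nu\omega=2\alpha$, so
$$\tilde\nu(f,x)=\frac{\nu(f,x)\,\omega(x,f(x))}{2\alpha}$$
is a probability distribution. Its marginal on concepts is $\tilde\nu(f)=\nu(f)r_f/(2\alpha)$, where $r_f=\mathbb E_\nu[\omega\mid f]$.

Under $\tilde\nu$, let $D_f$ be the law of the example given $f$, and let $D_0$ be its unconditional law. Each $D_f$ is realizable. Under $D_0$ the label is uniform given $x$, so every hypothesis has error $1/2$.

*Using the learner.* If the learner is run on $D_0$, its output is independent of $f\sim\tilde\nu$. Its average error on $D_f$ is then $1/2$. If it is run on $D_f$, that error is at most $1/4$. Hence
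$$\mathbb E_{f\sim\tilde\nu}\mathrm{TV}(P_{D_f},P_{D_0})\ge1/4.$$

Let $G=\{f:r_f\ge\alpha/4\}$. Its complement has $\tilde\nu$-mass at most $(\alpha/4)/(2\alpha)=1/8$. Thus $\mathbb E_{\tilde\nu}[\mathbf 1_G\mathrm{TV}]\ge1/8$, and so $\mathbb E_{\tilde\nu}[\mathbf 1_G\mathrm{TV}^2]\ge1/64$. The functions in Lemma 3 do not depend on $f$. By averaging over $i$ and $z$, one of them, say $g$, satisfies
$$\mathbb E_{f\sim\tilde\nu}\big[\mathbf 1_G\,(D_f[g])^2\big]\ge\frac1{256n}.$$

*Returning to $\nu$.* Set $q=\omega g/(2\varepsilon_0)$, so that $|q|\le1$. We have $\mathbb E_\nu q=\alpha D_0[g]/\varepsilon_0=0$. Also $\mathbb E_\nu[q\mid f]=r_fD_f[g]/(2\varepsilon_0)$, read as zero when $r_f=0$. Therefore
$$\mathrm{Var}_\nu\big(\mathbb E_\nu[q\mid f]\big)=\frac{2\alpha}{4\varepsilon_0^2}\,\mathbb E_{\tilde\nu}\big[r_f(D_f[g])^2\big]\ge\frac{\alpha^2}{2^{11}\varepsilon_0^2n}.$$

The variance is at most one, and two distinct concepts give some $\nu$ with $\alpha=1/2$. Hence $\kappa\ge2^{-13}$. Finally, the variance attains its maximum on the compact set $[-1,1]^{\mathcal E}$. Taking the infimum of $\varepsilon_0^2n$ completes the proof. ∎

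**Proof of Lemma 2.** We first show that every $\nu$ admits a move with $\mathbb E_\nu F<\beta$. Take $h$ to be the Bayes predictor and $q$ to be the query of Lemma 1. Let $J_f$ be the law of $\xi$ given $f$ under $\nu$, and let $J$ be its marginal law. Then
$$\mathrm{TV}(J_f,J)=\frac{|\mathbb E_\nu[q\mid f]-\mathbb E_\nu q|}{2\sigma}.$$
The affinity $A_f=\sum_\xi\sqrt{J_f(\xi)J(\xi)}$ satisfies the standard inequality $A_f^2\le1-\mathrm{TV}(J_f,J)^2$. Bayes' rule, the Cauchy–Schwarz inequality and Lemma 1 give
$$\mathbb E\sqrt{\frac{p(f)}{\nu(f\mid\xi)}}=\sum_{f:\nu(f)>0}\sqrt{p(f)\nu(f)}\,A_f\le\sqrt{\mathbb E_\nu A_f^2}\le1-\frac{\alpha(\nu)^2}{2^{14}\kappa\sigma^2}.$$

Take $p_\xi=(1-\delta)\nu(\cdot\mid\xi)+\delta p$, which is positive for $\delta\in(0,1)$. Using it in place of the posterior multiplies the left side by at most $(1-\delta)^{-1/2}$. Moreover,
$$\max_\alpha\Big(\eta\alpha-\frac{\alpha^2}{2^{14}\kappa\sigma^2}\Big)=2^{12}\kappa\sigma^2\eta^2<\beta.$$
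So a small enough $\delta$ gives $\mathbb E_\nu F<\beta$.

Now let $\mathcal K\subseteq\mathbb R^{\mathcal C\times\mathcal X}$ be the convex hull of the cost vectors of all moves. Suppose $\mathcal K$ misses the open convex set of vectors whose coordinates are all below $\beta$. A functional separating the two sets has nonnegative coefficients, so it can be normalized to a distribution $\nu$. Then $\mathbb E_\nu F\ge\beta$ for every move, which is a contradiction. ∎

**Proof of Theorem 1.** For every input, each sign has probability between $(1-1/\sigma)/2$ and $(1+1/\sigma)/2$. The ratio of these numbers is $e^\varepsilon$. ∎

**Proof of Theorem 2.** Let $\ell_t=(1-y_th_t(x_t))/2$ be the mistake probability. Let $V_t$ be the set of concepts that agree with $e_1,\dots,e_t$. Condition on the past and on $e_t$. For each $f\in V_t$, Lemma 2 gives
$$\mathbb E\sqrt{p_t(f)/p_{t+1}(f)}\le1+\beta-\eta\ell_t\le e^{\beta-\eta\ell_t}.$$
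Since $V_t\subseteq V_{t-1}$, the process
$$W_t=\exp\Big(\eta\sum_{s\le t}\ell_s-\beta t\Big)\sum_{f\in V_t}p_{t+1}(f)^{-1/2}$$
is a supermartingale with $W_0=|\mathcal C|^{3/2}$. The set $V_T$ is nonempty, so the last sum is at least one at time $T$. Jensen's inequality gives
$$\mathbb E\sum_t\ell_t\le\frac{3\ln|\mathcal C|}{2\eta}+6000\kappa\sigma^2\eta T\le190\,\sigma\sqrt{\kappa T\ln|\mathcal C|}.\qquad∎$$

**Proof of Corollary 3.** (a) Answer each query by averaging $O(\ln(2Q)/\tau^2)$ fresh randomized responses with privacy parameter one. By Hoeffding's inequality, all answers are within tolerance with probability at least $9/10$. The expected error is at most $1/8+1/10<1/4$. Hence $\kappa=O(Q\ln(2Q)/\tau^2)$, and Theorem 2 applies.

(b) Run Algorithm 1 on i.i.d. examples and output $h_t$ for a uniformly random $t$. Its expected error is the expected number of mistakes divided by $T$. ∎

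**Proof of Theorem 4.** Fix an online learner whose worst-case expected number of mistakes is $M$. The first round already forces $M\ge1/2$. Fix any $x_0\in\mathcal X$.

*Dependence on $\ln|\mathcal C|$.* Choose $e_0=(x_0,y_0)$ so that at least half of the concepts agree with it. Their number $N$ is at least $\max\{2,|\mathcal C|/2\}$, so $N^2\ge|\mathcal C|$. Draw the target $f$ uniformly from these concepts, and set
$$\lambda=\min\Big\{\frac12,\sqrt{\frac{\ln N}{50\varepsilon^2T}}\Big\}.$$
In each round the adversary plays $e_0$ with probability $1-\lambda$. Otherwise it plays an example $(x,f(x))$ on which $h_t$ is most likely to err.

Condition on the server's view so far. By Lemma 4, the laws of the next message under different targets are within a factor $e^{\varepsilon'}$, where $\varepsilon'=2\lambda\varepsilon$. Laws this close have KL divergence at most $\varepsilon'(e^{\varepsilon'}-1)\le2\varepsilon'^2$ [9]. By the chain rule, the server's whole view has mutual information at most $8\lambda^2\varepsilon^2T\le0.16\ln N$ with $f$.

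Suppose $\Pr[\mathrm{sign}(h_t)=f]\ge3/4$ for some $t$. By data processing, the mutual information would be at least the binary divergence $\mathrm{kl}(3/4,1/N)$. This exceeds $0.13$ for $N=2$ and exceeds $\frac34\ln N-0.57$ for $N\ge3$. In both cases it exceeds $0.16\ln N$, a contradiction.

So $\mathrm{sign}(h_t)\ne f$ with probability at least $1/4$. On that event, some point has mistake probability at least $1/2$. Therefore
$$M\ge\lambda T/8=\Omega\big(\min\{T,\sqrt{T\ln|\mathcal C|}/\varepsilon\}\big).\tag{1}$$

*Dependence on $\kappa$.* If $M>T/40$, we are done. Otherwise put $\lambda=20M/T\le1/2$ and $\varepsilon'=2\lambda\varepsilon$. We construct an $\varepsilon'$-LDP PAC learner.

For each $b\in\{\pm1\}$, run the online learner on $T$ fresh users. Each user keeps her example with probability $\lambda$ and otherwise replaces it by $(x_0,b)$. Her message is $\varepsilon'$-LDP by Lemma 4. Let $h^b$ be the hypothesis from a uniformly random round. When $b$ is the target's label on $x_0$, the sequence is realizable, and so
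$$\mathbb E\,\mathrm{err}_D(h^b)\le\frac{M}{\lambda T}=\frac1{20}.$$

Use $\lceil225/\varepsilon'^2\rceil$ further users to estimate $\mathrm{err}_D(h^+)-\mathrm{err}_D(h^-)$ by randomized response with parameter $\varepsilon'$. The estimate is unbiased, with standard deviation at most $1/5$. Choosing a hypothesis by its sign loses at most the absolute estimation error. The final expected error is thus at most $1/20+1/5=1/4$. It follows that
$$\kappa\le2T\varepsilon'^2+226=\frac{3200M^2\varepsilon^2}{T}+226.$$

If $\kappa\ge452$, this gives $M\ge\sqrt{\kappa T}/(80\varepsilon)$. If $\kappa<452$, then $\kappa=O(\ln|\mathcal C|)$. Combining either case with (1) proves the theorem. ∎

**Proof of Theorem 5.** Let $S=\mathbb F_2^k$. Concepts are indexed by $s=(s_1,\dots,s_L)\in S^L$. A point is a pair $(v,a)$, where $a\in S$ and $v$ is a string over $S$ of length $|v|<L$. Define the *parity tree* class by
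$$f_s(v,a)=+1\iff v\text{ is a prefix of }s\ \text{ and }\ \langle a,s_{|v|+1}\rangle=1.$$
Distinct indices give distinct concepts, so $\ln|\mathcal C|=L\ln N$. Every concept agrees with $e_0=((\emptyset,0),-1)$.

*The PAC learner.* We use statistical queries of tolerance $\tau=1/50$. First estimate $r_j=\Pr[y=+1,\ |v|\ge j]$ for $0\le j<L$, and set $r_L=0$. If no estimate reaches $4\tau$, the constant hypothesis $-1$ has error below $5\tau$.

Otherwise, let $j$ be the largest index whose estimate reaches $4\tau$. Then $r_j\ge3\tau$ and $r_{j+1}<5\tau$. In every positive example with $|v|\ge j$, the string $v$ begins with $s_1,\dots,s_j$. For each of these $jk$ bits, query the probability that $y=+1$, $|v|\ge j$ and the bit equals one. This probability is either $0$ or at least $3\tau$, so the answer determines the bit.

For each of the $N$ candidates for $s_{j+1}$, form the hypothesis that follows the resulting prefix when $|v|\le j$ and predicts $-1$ elsewhere. The true candidate has error $r_{j+1}$. Querying all $N$ errors and taking the smallest answer gives error at most $7\tau=0.14$.

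This uses at most $Q$ queries. The simulation in Corollary 3(a) has expected error at most $0.24$, so $\kappa=O(Q\ln Q)$.

*The online lower bound.* Draw $s$ uniformly. Use $H=\min\{L,T\}$ phases of $m=\lfloor T/H\rfloor$ rounds each, and play $e_0$ in any remaining rounds. Set
$$\lambda=\min\Big\{\frac12,\frac{\sqrt{N/m}}{64\varepsilon}\Big\}.$$
In phase $j$, play $e_0$ with probability $1-\lambda$. Otherwise play $((s_1,\dots,s_{j-1}),a)$ with uniform $a$ and its correct label. This sequence does not depend on the learner.

Condition on $s_1,\dots,s_{j-1}$ and on all earlier phases. Then $s_j$ is still uniform. By Lemma 4, phase $j$ is a $2\lambda\varepsilon$-LDP protocol on $m$ i.i.d. examples from a parity distribution $D_{s_j}$. Let $D_\star$ have the same points with uniform labels, and apply Lemma 3 with reference distribution $D_\star$.

Write each function from that lemma as $g(a,y)=g_0(a)+yg_1(a)$. Then $\mathbb E_ag_0=0$ and $|g_1|\le4\lambda\varepsilon$. Up to sign, $D_{s_j}[g]$ is the Fourier coefficient of $g_1$ at $s_j$. Parseval's identity gives $\mathbb E_{s_j}(D_{s_j}[g])^2\le16\lambda^2\varepsilon^2/N$. Therefore
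$$\mathbb E_{s_j}\mathrm{TV}(P_{D_{s_j}},P_{D_\star})\le8\lambda\varepsilon\sqrt{m/N}\le1/8.$$

Under $P_{D_\star}$, each hypothesis of the phase is independent of $s_j$. The label of every $a\ne0$ is uniform over $s_j$, so its average error on $D_{s_j}$ is at least $(1-1/N)/2\ge1/4$. Under the true law, this error is at least $1/8$.

Each of the $Hm\ge T/2$ rounds therefore contributes at least $\lambda/8$ expected mistakes. If $H=L$, then $N/m\ge NL/T$. If $H=T$, then $\lambda\ge1/64$. Both cases give the stated bound. ∎

### C Omitted Proofs in Section 4

**Proof of Theorem 6.** The vectors $a_t,b_t$ are independent of the example, and the argument of $\mathrm{RR}$ lies in $[-1,1]$. The proof of Theorem 1 applies. ∎

Let $\mathbb E_t$ denote expectation given the past and $e_t$. For a unit vector $u$, symmetry gives
$$\mathbb E[a\,\mathrm{sign}\langle a,u\rangle]=m_du,\qquad\mathbb E[b\,\mathbf 1\{\langle b,u\rangle>0\}]=m_du/2.$$
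With $\zeta=\rho m_d^2/(2\sigma)$, it follows that
$$\mathbb E_t[\rho\xi_ta_tb_t^\top]=\zeta\ell_tu_tu_t^\top,\qquad\mathbb E_t[2\rho m_d\xi_ta_t]=2\zeta\ell_tu_t.\tag{2}$$
A coordinate of $a\sim\mu$ has second moment $1/d$ and fourth moment at most $3/d^2$. Hölder's inequality then gives $1/(3d)\le m_d^2\le1/d$.

Define
$$\Phi(v,w)=\ln\|v\|+\frac12\Big\|w-\frac v{\|v\|}\Big\|^2,\qquad\Phi_t(\theta)=\Phi(B_t\theta,w_t).$$

**Lemma 5 (One step).** *There are absolute constants $\rho_0\in(0,1/2]$ and $K$ such that, if $\rho\le\rho_0$, every unit $\theta$ with $y_t\langle\theta,x_t\rangle\ge0$ satisfies*
$$\mathbb E_t\exp\big(d\,\Phi_{t+1}(\theta)-d\,\Phi_t(\theta)\big)\le e^{K\rho^2}.$$

*Proof.* Drop the index $t$, and write
$$n=\frac{B\theta}{\|B\theta\|},\qquad r=\rho\xi\langle b,n\rangle a,\qquad s=2\rho m_d\xi a.$$
Then $B_{t+1}\theta=\|B\theta\|(n+r)$. Projection onto the unit ball does not increase the distance to a unit vector. Hence
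$$\Phi_{t+1}(\theta)-\Phi_t(\theta)\le\Phi(n+r,w+s)-\Phi(n,w).$$

We can write $\Phi(v,w)=\ln\|v\|+(\|w\|^2+1)/2-\langle w,v\rangle/\|v\|$. On the region $\|v\|\ge1/2$, $\|w\|\le2$, its Hessian has operator norm bounded by an absolute constant. The segment from $(n,w)$ to $(n+r,w+s)$ lies in this region, because $\|r\|\le1/2$ and $\|s\|\le1$.

The gradient at $(n,w)$ is $(g,w-n)$, where $g=n-(I-nn^\top)w$ has norm at most $\sqrt2$. By Taylor's theorem, there is an absolute $K_0$ such that
$$d\big(\Phi_{t+1}(\theta)-\Phi_t(\theta)\big)\le Y:=d\big(\langle g,r\rangle+\langle w-n,s\rangle+K_0\|r\|^2+K_0\|s\|^2\big).$$

*The mean of $Y$.* Consistency of $\theta$ gives $z:=\langle n,u\rangle\ge0$. On a mistake, $\langle w,u\rangle\le0$. By (2),
$$\mathbb E_t\big[\langle g,r\rangle+\langle w-n,s\rangle\big]=\zeta\ell\big(z\langle g,u\rangle+2\langle w,u\rangle-2z\big)\le\zeta\ell z(\sqrt2-2)\le0.$$
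Also $\mathbb E_t\|r\|^2=\rho^2/d$ and $\|s\|^2\le4\rho^2/d$. Thus $\mathbb E_tY\le5K_0\rho^2$.

*The tails of $Y$.* The variables
$$G_1=\sqrt d\,\langle a,g\rangle,\qquad G_2=\sqrt d\,\langle a,w-n\rangle,\qquad G_3=\sqrt d\,\langle b,n\rangle$$
are sub-Gaussian with variance proxy at most $4$. We have $|Y|\le\rho R$, where
$$R=|G_1G_3|+2|G_2|+K_0(G_3^2+4).$$
The sub-exponential norm of $R$ is bounded by an absolute constant. So there are absolute $\rho_0\in(0,1/2]$ and $K_1$ with $\mathbb E_t[R^2e^{\rho_0R}]\le K_1$. The inequality $e^Y\le1+Y+Y^2e^{|Y|}$ now gives $\mathbb E_te^Y\le1+(5K_0+K_1)\rho^2$. ∎

**Proof of Theorem 7.** Put $L=\ln(3/\gamma)\ge1$. If $\sqrt{dL/T}>\rho_0$, then $T\le\sqrt{dLT}/\rho_0$ and the claim is trivial. We therefore assume $\rho=\sqrt{dL/T}$. Write $B=B_{T+1}$.

*Mistakes increase the determinant.* We have $\det(I+\rho\xi_ta_tb_t^\top)=1+\rho\xi_t\langle a_t,b_t\rangle\ge1/2$. Taking traces in (2), and using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain
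$$\mathbb E\ln\det B\ge\zeta\,\mathbb E\sum_t\ell_t-\rho^2T.\tag{3}$$

*Consistency limits the determinant.* Let $V_t$ be the set of unit $\theta$ with $y_s\langle\theta,x_s\rangle\ge0$ for all $s\le t$. For each fixed $\theta$, Lemma 5 shows that
$$\mathbf 1\{\theta\in V_t\}\exp\big(d\,\Phi_{t+1}(\theta)-K\rho^2t\big)$$
is a supermartingale starting at $e^{d/2}$. Since $\|B\theta\|^d\le e^{d\Phi_{T+1}(\theta)}$, Tonelli's theorem gives
$$\mathbb E\int_{V_T}\|B\theta\|^d\,d\mu(\theta)\le e^{d/2+K\rho^2T}.\tag{4}$$

The set $V_T$ contains every unit vector within distance $\gamma$ of $\theta^*$. At most $(3/\gamma)^d$ such caps are needed to cover the sphere, so $\mu(V_T)\ge e^{-dL}$. Computing the volume of $\{v:\|Bv\|\le1\}$ in polar coordinates gives $\int\|B\theta\|^{-d}d\mu=1/\det B$. By the Cauchy–Schwarz inequality,
$$e^{-2dL}\le\mu(V_T)^2\le\frac1{\det B}\int_{V_T}\|B\theta\|^d\,d\mu(\theta).$$
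Together with (4) and Jensen's inequality, this yields
$$\mathbb E\ln\det B\le2dL+d/2+K\rho^2T.\tag{5}$$

Combining (3) and (5), and using $\zeta\ge\rho/(6\sigma d)$, we conclude that
$$\mathbb E\sum_t\ell_t\le\frac{6\sigma d}{\rho}\Big(\frac52dL+(K+1)\rho^2T\Big)=O\big(\sigma d^{3/2}\sqrt{LT}\big).\qquad∎$$

**Proof of Corollary 8.** (a) Every halfspace over $\{0,1\}^d$ has a strictly separating representation whose weights and threshold are integers of magnitude $2^{O(d\ln d)}$ [20]. After appending a constant coordinate, Theorem 7 applies with $\ln(3/\gamma)=O(d\ln d)$.

(b) Output the hypothesis of a uniformly random round, as in Corollary 3(b).

(c) Place the $j$-th point on the unit circle at angle $j\pi/(2N)$. Each of the $N+1$ thresholds is then a halfspace through the origin with margin at least $\sin(\pi/(4N))\ge1/(2N)$. Theorem 7 with $d=2$ gives the upper bound, and Theorem 4 gives the lower bound. ∎
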